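\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Toe}[1]{\mathcal{T}_n(#1)}
\newcommand{\Gc}{\Gamma^{\mathrm{crit}}}
\newcommand{\phs}{\phi_n^{\mathrm{sc}}}
\newcommand{\phl}{\phi_n^{\mathrm{lr}}}

\title{\textsc{A Projection Argument for Mixed Fractional Models under High-Frequency Observation}\\
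A Short Proof of Critical LAN at $H=3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Cai, Shang, Xiao and Zhang on local asymptotic normality (LAN) at $H=3/4$ for mixed fractional Brownian motion and the mixed fractional Ornstein--Uhlenbeck process. The rates, central sequences and information matrices are theirs, and the sampling step is subject only to $\Delta_n\to0$ and $n\Delta_n\to\infty$.

The proof has three steps and treats the two models together. First, the fact that an orthogonal projection does not increase norms gives the required Toeplitz trace estimates. Second, the score and the exact change of the covariance are both approximated by one bounded profile. Third, diagonalization gives the score central limit theorem (CLT) and the LAN expansion. No Szeg\H{o}-type theorem is invoked, and only first derivatives in the parameter are used.
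\end{abstract}

\section{Introduction}

Mixed fractional Brownian motion (mfBm) is the sum of a Brownian motion and an independent fractional Brownian motion. When the Hurst index $H$ exceeds $1/2$, this sum is a semimartingale if and only if $H>3/4$ \citep{Cheridito2001}. The same threshold governs the rates of likelihood inference from high-frequency data, both for mfBm and for the mixed fractional Ornstein--Uhlenbeck (mfOU) process that it drives.

For a fixed long-memory spectral density, likelihood theory was developed by \citet{Dahlhaus1989} and \citet{Cohen2013}, among others. \citet{BrousteFukasawa2018} showed that high-frequency observation of fractional Gaussian noise calls for non-diagonal rate matrices. The mixed models with $H>3/4$ were treated by \citet{CaiShang2026} and \citet{CSZ2026}. The boundary case is due to \citet{CSXZ2026}, who found the logarithmic rates and the explicit information matrices at $H=3/4$. Their score CLTs and LAN expansions are the subject of this paper.

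The difficulty is to evaluate traces that contain the inverse of a Toeplitz matrix whose symbol is unbounded and changes with $n$. \citet{CSXZ2026} take this step from the two papers on $H>3/4$, which refer in turn to Szeg\H{o}-type theorems for long-memory symbols. They also use an $O(\log n)$ operator bound for the Hurst score, whose proof is omitted, and estimates for the second and third derivatives of the covariance. A general LAN theorem for Gaussian arrays is given by \citet{ChongMies2025}. It rests on a trace approximation for arbitrary products of Toeplitz matrices and their inverses, and on bounds for three derivatives. Their Assumption~1 also requires the local parameter shifts to decay polynomially in $n$, which fails here when, for example, $n\Delta_n=\log n$.

Our argument uses the Brownian component instead. After an AR(1) factor is removed, the spectral density $f$ is at least $1$, so the $L^2(f)$ norm dominates the ordinary $L^2$ norm. The matrix to be controlled represents multiplication by a function followed by an orthogonal projection in $L^2(f)$. This bounds each of its columns. If the function is a trigonometric polynomial, the projection has no effect outside the first and last few columns, and the trace can be read off. The resulting estimates require no smoothness of $f$. They allow us to discard the lowest frequencies and to work with the exact change of the covariance, so the logarithmic operator bound and the higher derivatives are not needed.

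Several ingredients come from earlier work. The statements, the triangular reparametrization and the form of the critical profile are those of \citet{CSXZ2026}. A Frobenius comparison with the Toeplitz matrix of the ratio of two symbols is also the plan of \citet[Lemma~4.3]{CSZ2026}. Compressions of multiplication operators to polynomials in a weighted space are standard in the theory of orthogonal polynomials \citep{GrenanderSzego1958,Simon2009}, and \citet{SubbaRaoYang2021} use projections onto the observed span to compare the Gaussian and Whittle likelihoods. Reducing a trace problem to trigonometric polynomials through a norm inequality is the method of \citet{Avram1988} for products without inverses. Our change of basis is the transformation of \citet{PraisWinsten1954}, and the final Gaussian expansion is classical \citep[see][]{Davies1973,Cohen2013}. What we add is the finite-sample Lemma~\ref{lem:projection} and the reduction of both critical experiments to it.

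Section~\ref{sec:setup} puts the two models in a common spectral form, and Section~\ref{sec:main} states the results. The score CLTs are proved in Section~\ref{sec:clt} and the LAN expansions in Section~\ref{sec:lan}. Section~\ref{sec:tests} recovers the boundary score test.

\section{Model setup, spectral form and exact scores}\label{sec:setup}

Throughout the paper,
\[
\Delta=\Delta_n\to0,\qquad T:=n\Delta\to\infty,\qquad L:=\log(1/\Delta),
\]
and $n$ is sufficiently large. For a function $\phi$ on $[-\pi,\pi]$ and a weight $f\ge0$, write
\[
\widehat\phi(j):=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\lambda)e^{-ij\lambda}\,\dd\lambda,\qquad
\norm{\phi}_2^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|\phi|^2\,\dd\lambda,\qquad
\norm{\phi}_f^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|\phi|^2f\,\dd\lambda,
\]
and let $\Toe{\phi}:=(\widehat\phi(j-k))_{j,k=1}^n$. The operator and Frobenius norms of a matrix are $\norm{\cdot}_{\op}$ and $\norm{\cdot}_{\F}$.

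\subsection{The mfBm and mfOU models}

Let $Y=\sigma B^H+W$, where $\sigma>0$, $B^H$ is a standard fractional Brownian motion and $W$ is an independent standard Brownian motion. In the \emph{mfBm experiment} the parameter is $\theta=(\sigma,H)$ and the observation is
\[
\mathbf X_n=(Y_{k\Delta}-Y_{(k-1)\Delta})_{k=1}^n .
\]
In the \emph{mfOU experiment} the parameter is $\theta=(\sigma,H,\alpha)$ with $\alpha>0$, and the observation is
\[
\mathbf X_n=(X_{k\Delta})_{k=1}^n,
\]
where $X$ is the stationary solution of $\dd X_t=-\alpha X_t\,\dd t+\dd Y_t$. In both cases $\mathbf X_n\sim\mathcal N(0,\Sigma_n(\theta))$, and $\ell_n(\theta)$ denotes the log-likelihood. We fix a critical point $\vartheta=(\sigma,3/4)$ or $\vartheta=(\sigma,3/4,\alpha)$.

Formulas are written for mfOU, with a local parameter $h=(h_1,h_2,h_3)^\top$. \emph{For mfBm, delete the third coordinate of every parameter vector and parameter matrix, and put $\alpha=h_3=0$ in the remaining formulas.}

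\subsection{A common spectral form}

Set $c_H:=\Gamma(2H+1)\sin(\pi H)$ and, for $u\ne0$,
\[
v_\theta(u):=\sigma^2c_H|u|^{1-2H},\qquad F_\theta(u):=\frac{1+v_\theta(u)}{\alpha^2+u^2}.
\]
Let $D(\lambda):=|1-e^{i\lambda}|^2$ for mfBm and $D:=1$ for mfOU. By the spectral representations of fractional Brownian motion and of the fractional Ornstein--Uhlenbeck process (\citealp[Section~7.2]{ST1994}; \citealp[Section~2]{CKM2003}), the autocovariance of the observations at lag $j$ is
\[
\frac1{2\pi}\int_\R e^{ij\Delta u}D(\Delta u)F_\theta(u)\,\dd u .
\]
Folding this integral onto $[-\pi,\pi]$ gives
\begin{equation}\label{eq:fold}
\Sigma_n(\theta)=\Toe{s_\theta},\qquad
s_\theta(\lambda):=\frac{D(\lambda)}{\Delta}\sum_{k\in\mathbb Z}F_\theta(u_k),\qquad
u_k:=\frac{\lambda+2\pi k}{\Delta}.
\end{equation}
For $\theta$ near $\vartheta$, a derivative in $\theta$ multiplies $F_\theta$ by a factor $O(1+|\log|u||)$. We may therefore differentiate under the integral and the sum.

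At the critical point,
\[
v_\vartheta(u)=\eta|u|^{-1/2},\qquad \eta:=\sigma^2c_{3/4}=\frac{3\sqrt{2\pi}}{8}\,\sigma^2 .
\]
If $v_\vartheta$ is replaced by $0$ in \eqref{eq:fold}, we obtain the spectral density of the observations driven by $W$ alone. These form a stationary AR(1) sequence, with coefficient $a=0$ for mfBm and $a=e^{-\alpha\Delta}$ for mfOU. Their spectral density is thus $b\,|1-ae^{-i\lambda}|^{-2}$ for some $b=b_n>0$. The ratio $f=f_n$ of $s_\vartheta$ to this density is a weighted mean of the numbers $1+v_\vartheta(u_k)$, and $|u_k|\ge|u_0|$. Hence
\begin{equation}\label{eq:factor}
s_\vartheta(\lambda)=\frac{b\,f(\lambda)}{|1-ae^{-i\lambda}|^2},\qquad
1\le f(\lambda)\le1+\eta\Bigl(\frac{\Delta}{|\lambda|}\Bigr)^{1/2}.
\end{equation}
The AR(1) factor will enter only through the number
\begin{equation}\label{eq:kappa}
\kappa:=\frac{1+a}{1-a}=O(1/\Delta)=o(n).
\end{equation}

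\subsection{Critical rates and covariance constants}

Let $S_{\sigma,n}$, $S_{H,n}$ and $S_{\alpha,n}$ be the partial derivatives of $\ell_n$ at $\vartheta$. Following \citet{CSXZ2026}, put $R_{H,n}:=S_{H,n}+\sigma LS_{\sigma,n}$ and
\[
r_n^{-1}:=\frac1{\sqrt T}
\begin{pmatrix}
L^{-1/2}&\sigma L^{-1/2}&0\\
0&L^{-3/2}&0\\
0&0&1
\end{pmatrix},
\qquad
\Xi_n:=(r_n^{-1})^\top\nabla\ell_n(\vartheta)=
\begin{pmatrix}
S_{\sigma,n}/\sqrt{TL}\\
R_{H,n}/\sqrt{TL^3}\\
S_{\alpha,n}/\sqrt T
\end{pmatrix}.
\]
The limiting information is the positive definite matrix
\[
\Gc:=
\begin{pmatrix}
9\sigma^2/16&9\sigma^3/32&0\\
9\sigma^3/32&3\sigma^4/16&0\\
0&0&1/(2\alpha)
\end{pmatrix}.
\]

\subsection{Exact score and exact covariance perturbation}

Write $\Sigma_n:=\Sigma_n(\vartheta)$ and $Z_n:=\Sigma_n^{-1/2}\mathbf X_n$, so that $Z_n\sim\mathcal N(0,I_n)$ under $P_\vartheta$. For a real symmetric matrix $A$ with eigenvalues $\mu_j$, diagonalization gives
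\begin{equation}\label{eq:Q}
Q_n(A):=Z_n^\top AZ_n-\tr A=\sum_{j=1}^n\mu_j(\xi_j^2-1),\qquad
\E_\vartheta Q_n(A)^2=2\norm{A}_{\F}^2,
\end{equation}
where the $\xi_j$ are independent standard normal variables. For a real even function $\phi$ with $\norm{\phi}_f<\infty$, define the real symmetric matrix
\[
M_n(\phi):=\Sigma_n^{-1/2}\,\Toe{s_\vartheta\phi}\,\Sigma_n^{-1/2},
\]
which is linear in $\phi$.

Fix $h$ and let $\theta_t=(\sigma_t,H_t,\alpha_t):=\vartheta+t\,r_n^{-1}h$ for $0\le t\le1$. The score and the likelihood ratio correspond to the two functions
\[
\phs:=\frac{\partial_ts_{\theta_t}}{s_\vartheta}\bigg|_{t=0},\qquad
\phl:=\frac{s_{\theta_1}}{s_\vartheta}-1=\int_0^1\frac{\partial_ts_{\theta_t}}{s_\vartheta}\,\dd t .
\]
Indeed, differentiation of the Gaussian log-density and \eqref{eq:fold} give
\begin{equation}\label{eq:exact}
h^\top\Xi_n=\tfrac12Q_n\bigl(M_n(\phs)\bigr),\qquad
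\Sigma_n^{-1/2}\,\Sigma_n(\theta_1)\,\Sigma_n^{-1/2}=I_n+M_n(\phl).
\end{equation}

\section{Main asymptotic results}\label{sec:main}

The two statements below contain Theorems~6, 7, 9 and~10 of \citet{CSXZ2026}. They hold for every sampling sequence with $\Delta_n\to0$ and $n\Delta_n\to\infty$.

\begin{theorem}[Critical score CLTs]\label{thm:clt}
In both the mfBm and the mfOU experiment,
\[
\Xi_n\dto\mathcal N(0,\Gc)\qquad\text{under }P_\vartheta .
\]
\end{theorem}

\begin{theorem}[Critical LAN expansions]\label{thm:lan}
In both experiments and for every fixed $h$,
\[
\ell_n(\vartheta+r_n^{-1}h)-\ell_n(\vartheta)=h^\top\Xi_n-\frac12h^\top\Gc h+\varepsilon_n(h),
\qquad \E_\vartheta\,\varepsilon_n(h)^2\to0 .
\]
Thus $\varepsilon_n(h)=o_{P_\vartheta}(1)$, and both experiments are LAN at $\vartheta$ with information $\Gc$.
\end{theorem}

\section{Proof of the score CLTs}\label{sec:clt}

We first prove three bounds for the map $M_n$. We then replace $\phs$ and $\phl$ by a single bounded profile and evaluate its trace. Constants $C$ may depend on $\vartheta$ and $h$. All constants and all $o(1)$ terms are uniform in $t\in[0,1]$ and in the frequency.

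\subsection{A projection lemma}

The next lemma uses only the factorization in \eqref{eq:factor} and the inequality $f\ge1$.

\begin{lemma}\label{lem:projection}
Let $\phi$ be real and even with $\norm{\phi}_f<\infty$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{M_n(\phi)}_{\op}\le\norm{\phi}_\infty$.
\item $\norm{M_n(\phi)}_{\F}^2\le(n+\kappa)\norm{\phi}_f^2$.
\item If $\phi$ is a trigonometric polynomial of degree at most $m$ and $2m+\kappa\le n$, then
\[
\Bigl|\norm{M_n(\phi)}_{\F}^2-n\norm{\phi}_2^2\Bigr|\le6\sqrt{n(2m+\kappa)}\,\norm{\phi}_f^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=e^{i\lambda}$. Part (i) holds because, for $y\in\R^n$,
\[
\bigl|y^\top\Toe{s_\vartheta\phi}y\bigr|
=\Bigl|\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl|\sum_ky_kz^k\Bigr|^2s_\vartheta\phi\,\dd\lambda\Bigr|
\le\norm{\phi}_\infty\,y^\top\Sigma_ny .
\]

Let $V$ be the span of the functions $x_k:=z^k/(1-az^{-1})$, $1\le k\le n$. Let $\Pi$ be the orthogonal projection of $L^2(f)$ onto $V$, and consider the operator $x\mapsto\Pi(\phi x)$ on $V$. By \eqref{eq:factor},
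\[
b\,\langle x_k,x_j\rangle_f=(\Sigma_n)_{jk},\qquad
b\,\langle\Pi(\phi x_k),x_j\rangle_f=\Toe{s_\vartheta\phi}_{jk}.
\]
The matrix of this operator in the basis $(x_k)$ is therefore $\Sigma_n^{-1}\Toe{s_\vartheta\phi}$, which is similar to $M_n(\phi)$. Let $K$ be its matrix in the basis
\[
e_1:=\sqrt{1-a^2}\,x_1=\sqrt{1-a^2}\sum_{j\ge0}a^jz^{1-j},\qquad
e_k:=x_k-ax_{k-1}=z^k\quad(2\le k\le n).
\]
Similar matrices have the same trace, so
\begin{equation}\label{eq:similar}
\norm{M_n(\phi)}_{\F}^2=\tr\bigl(M_n(\phi)^2\bigr)=\tr(K^2)\le\norm{K}_{\F}^2 .
\end{equation}
The $e_k$ are orthonormal for the \emph{unweighted} inner product. Moreover $|e_1|^2\le\kappa$, and $|e_k|=1$ for $k\ge2$. Since $f\ge1$ and $\Pi$ is a contraction of $L^2(f)$, the $k$th column of $K$ satisfies
\begin{equation}\label{eq:column}
\sum_j|K_{jk}|^2=\norm{\Pi(\phi e_k)}_2^2\le\norm{\Pi(\phi e_k)}_f^2\le\norm{\phi e_k}_f^2\le
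\begin{cases}
\kappa\norm{\phi}_f^2,&k=1,\\
\norm{\phi}_f^2,&k\ge2.
\end{cases}
\end{equation}
Summing over $k$ proves (ii).

For (iii), put $J:=\Toe{\phi}$. By Parseval's identity each column of $J$ has squared norm at most $\norm{\phi}_2^2$, so the columns of $J$ also obey the final bound in \eqref{eq:column}. If $m+2\le k\le n-m$, then $\phi e_k=\sum_{j=2}^n\widehat\phi(j-k)e_j$ already lies in $V$, and the $k$th columns of $K$ and $J$ coincide. Only the first column and $2m$ others remain. Hence
\[
\norm{K-J}_{\F}\le2\sqrt{2m+\kappa}\,\norm{\phi}_f,\qquad
\norm{K+J}_{\F}\le(\sqrt2+1)\sqrt n\,\norm{\phi}_f ,
\]
and the Cauchy--Schwarz inequality gives
\[
|\tr(K^2)-\tr(J^2)|=\bigl|\tr\bigl((K-J)(K+J)\bigr)\bigr|\le5\sqrt{n(2m+\kappa)}\,\norm{\phi}_f^2 .
\]
Finally, $\tr(J^2)=\sum_{|j|\le m}(n-|j|)\widehat\phi(j)^2$ differs from $n\norm{\phi}_2^2$ by at most $m\norm{\phi}_f^2$. Together with \eqref{eq:similar}, this proves (iii).
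\end{proof}

\subsection{The critical profile}

Let
\[
w(u):=\frac{v_\vartheta(u)}{1+v_\vartheta(u)}=\frac{\eta}{\eta+|u|^{1/2}} .
\]
On the window $\Delta\le|u|\le1/\Delta$ define
\begin{equation}\label{eq:profile}
g_n(u):=\frac{2w(u)}{\sqrt L}\Bigl(\frac{h_1}{\sigma}+h_2-h_2\frac{\log|u|}{L}\Bigr)-\frac{2\alpha h_3}{\alpha^2+u^2},
\end{equation}
and set $g_n:=0$ elsewhere. Since $|\log|u||\le L$ on the window, $g_n$ is bounded uniformly in $n$. In the original frequency, put
\[
\psi_n(\lambda):=T^{-1/2}g_n(\lambda/\Delta).
\]

\begin{lemma}\label{lem:profile}
As $n\to\infty$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n\norm{\psi_n}_f^2=O(1)$ and $n\norm{\psi_n}_2^2\to2h^\top\Gc h$.
\item $n\norm{\phs-\psi_n}_f^2\to0$ and $n\norm{\phl-\psi_n}_f^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:factor} and the substitution $\lambda=\Delta u$, a bound $|\phi(\lambda)|\le T^{-1/2}g(\lambda/\Delta)$ implies
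\begin{equation}\label{eq:N}
n\norm{\phi}_f^2\le CN(g),\qquad
N(g):=\int_{|u|\le\pi/\Delta}g(u)^2\bigl(1+|u|^{-1/2}\bigr)\,\dd u .
\end{equation}

(i) We have $|g_n|\le CE_n$, where
\[
E_n(u):=\frac1{\sqrt{L(1+|u|)}}+\frac1{1+u^2},\qquad N(E_n)=O(1).
\]
This proves the first claim. For the second, note that $n\norm{\psi_n}_2^2=(2\pi)^{-1}\int g_n^2\,\dd u$ and expand the square in \eqref{eq:profile}. In the square of the first term, use evenness and substitute $u=e^{Lx}$. The function $uw(u)^2$ is bounded by $\eta^2$. It tends to $\eta^2$ for $x>0$ and to $0$ for $x<0$. Since $4\eta^2/\pi=9\sigma^4/8$, this term contributes
\[
\frac4\pi\int_{-1}^1e^{Lx}w(e^{Lx})^2\Bigl(\frac{h_1}\sigma+h_2(1-x)\Bigr)^2\dd x
\longrightarrow\frac{9\sigma^4}8\Bigl(\frac{h_1^2}{\sigma^2}+\frac{h_1h_2}\sigma+\frac{h_2^2}3\Bigr).
\]
For mfOU, the contribution of the square of the second term tends to
\[
\frac1{2\pi}\int_\R\frac{4\alpha^2h_3^2}{(\alpha^2+u^2)^2}\,\dd u=\frac{h_3^2}\alpha .
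\]
The cross term tends to $0$, because the first term is uniformly $O(L^{-1/2})$ and the second is integrable on $\R$. These limits add up to $2h^\top\Gc h$.

(ii) We first work with the continuous-time density. Write $v_t:=v_{\theta_t}$ and $G_t:=\sqrt T\,\partial_tF_{\theta_t}/F_\vartheta$. Direct differentiation gives
\begin{equation}\label{eq:G}
G_t(u)=\frac{\alpha^2+u^2}{\alpha_t^2+u^2}
\left[w\,\frac{v_t}{v_0}\,\sqrt T\,\partial_t\log v_t
-\Bigl(1-w+w\,\frac{v_t}{v_0}\Bigr)\frac{2\alpha_th_3}{\alpha_t^2+u^2}\right].
\end{equation}
The factor in front of the bracket is $1+o(1)$. Since $\sigma_t\to\sigma$ and $\log c_H$ is smooth near $H=3/4$,
\begin{equation}\label{eq:logv}
\sqrt T\,\partial_t\log v_t(u)=\frac2{\sqrt L}\Bigl(\frac{h_1}\sigma+h_2-h_2\frac{\log|u|}L+o(1)\Bigr).
\end{equation}
Let $\rho:=(|\log|u||-L)_+$ be the logarithmic distance from $u$ to the window. Then \eqref{eq:logv} and its integral in $t$ show that
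\begin{equation}\label{eq:rho}
\bigl|\sqrt T\,\partial_t\log v_t\bigr|\le\frac{C(1+\rho)}{\sqrt L},\qquad
\Bigl|\log\frac{v_t}{v_0}\Bigr|\le\frac{C(1+\rho)}{\sqrt{TL}} .
\end{equation}
On the window, $\rho=0$ and $v_t/v_0=1+o(1)$, so \eqref{eq:G} and \eqref{eq:logv} give $|G_t-g_n|\le o(1)E_n$. Off the window, \eqref{eq:G} and \eqref{eq:rho} give
\[
|G_t(u)|\le C\,\frac{we^{\rho/8}}{\sqrt L}+C\,\frac{1+we^{\rho/8}}{1+u^2}.
\]
If $|u|<\Delta$, then $e^\rho=\Delta/|u|$ and $we^{\rho/8}\le|u|^{-1/8}$. If $|u|>1/\Delta$, then $e^\rho=\Delta|u|$ and $we^{\rho/8}\le\eta\sqrt\Delta$, so that
\begin{equation}\label{eq:high}
|G_t(u)|\le C\sqrt{\Delta/L}\qquad(|u|>1/\Delta).
\end{equation}
Altogether, for every $u\ne0$,
\begin{equation}\label{eq:error}
|G_t(u)-g_n(u)|\le o(1)E_n(u)+C|u|^{-1/8}\mathbf 1_{\{|u|<\Delta\}}+C\sqrt{\Delta/L}.
\end{equation}

We now pass to the sampled density. Put $u:=u_0=\lambda/\Delta$ and $\omega_k:=F_\vartheta(u_k)/\sum_jF_\vartheta(u_j)$. These weights are positive and sum to $1$. By \eqref{eq:fold},
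\begin{equation}\label{eq:alias}
\sqrt T\,\frac{\partial_ts_{\theta_t}(\lambda)}{s_\vartheta(\lambda)}-g_n(u)
=\omega_0\bigl(G_t(u)-g_n(u)\bigr)-(1-\omega_0)g_n(u)+\sum_{k\ne0}\omega_kG_t(u_k).
\end{equation}
For $k\ne0$ we have $|u_k|\ge\pi|k|/\Delta$, so the last sum is $O(\sqrt{\Delta/L})$ by \eqref{eq:high}. Also $v_\vartheta(u_k)\le v_\vartheta(u)$, whence
\[
1-\omega_0\le\sum_{k\ne0}\frac{F_\vartheta(u_k)}{F_\vartheta(u)}\le\sum_{k\ne0}\frac{\alpha^2+u^2}{u_k^2}\le C\Delta^2(1+u^2).
\]
Because $|g_n|\le CE_n$ and $g_n$ vanishes for $|u|>1/\Delta$, the middle term in \eqref{eq:alias} is $O(\sqrt{\Delta/L})$ as well. The left side of \eqref{eq:alias} therefore obeys the bound in \eqref{eq:error}, with a larger $C$. That bound does not depend on $t$, and its $N$-value is at most
\[
o(1)+C\Delta^{1/4}+C/L\longrightarrow0 .
\]
In view of \eqref{eq:N}, taking $t=0$ proves the claim for $\phs$, and integrating over $t$ proves it for $\phl$.
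\end{proof}

\subsection{Trace asymptotics and the CLT}

\begin{proposition}\label{prop:trace}
Let $A_n$ be either $M_n(\phs)$ or $M_n(\phl)$. Then
\[
\norm{A_n-M_n(\psi_n)}_{\F}\to0,\qquad
\norm{A_n}_{\op}\to0,\qquad
\norm{A_n}_{\F}^2\to2h^\top\Gc h .
\]
\end{proposition}

\begin{proof}
The first limit follows from Lemma~\ref{lem:projection}(ii), Lemma~\ref{lem:profile}(ii) and \eqref{eq:kappa}. The second follows from the first, since $\norm{M_n(\psi_n)}_{\op}\le\norm{\psi_n}_\infty\le CT^{-1/2}$.

For the third, we approximate $\psi_n$ by a trigonometric polynomial. On $[\Delta,1/\Delta]$ the three functions $w(u)$, $(\log u)/L$ and $2\alpha h_3/(\alpha^2+u^2)$ are monotone and bounded uniformly in $n$. Hence $g_n$ has total variation $O(1)$, including its four possible jumps, and integration by parts gives
\[
|\widehat\psi_n(j)|\le\frac{C}{\sqrt T\,|j|}\qquad(j\ne0).
\]
Take $m:=\lceil n/\sqrt T\rceil$, so that $m=o(n)$ and $m\Delta\ge\sqrt T$. Let
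\[
p_n(\lambda):=\sum_{|j|<m}\Bigl(1-\frac{|j|}m\Bigr)\widehat\psi_n(j)e^{ij\lambda}
\]
be the Fej\'er mean of $\psi_n$. Positivity of the Fej\'er kernel and Parseval's identity give
\[
\norm{\psi_n-p_n}_\infty^2\le\frac CT,\qquad
\norm{\psi_n-p_n}_2^2\le\frac CT\sum_{j\ge1}\min(m^{-2},j^{-2})\le\frac C{Tm}.
\]
Use the first bound on $|\lambda|\le1/m$, where $f\le C(\Delta/|\lambda|)^{1/2}$, and the second on $|\lambda|>1/m$, where $f\le C\sqrt{m\Delta}$. This yields
\[
n\norm{\psi_n-p_n}_f^2\le\frac{Cn}T\left(\int_0^{1/m}\Bigl(\frac\Delta\lambda\Bigr)^{1/2}\dd\lambda+\frac{\sqrt{m\Delta}}m\right)\le\frac C{\sqrt{m\Delta}}\longrightarrow0 .
\]
Thus $\norm{M_n(\psi_n)-M_n(p_n)}_{\F}\to0$ by Lemma~\ref{lem:projection}(ii), and both assertions of Lemma~\ref{lem:profile}(i) hold with $p_n$ in place of $\psi_n$. Since $2m+\kappa=o(n)$, Lemma~\ref{lem:projection}(iii) gives
\[
\norm{M_n(p_n)}_{\F}^2=n\norm{p_n}_2^2+o(1)\longrightarrow2h^\top\Gc h .
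\]
The triangle inequality transfers this limit to $A_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clt}}]
Fix $h\ne0$ and let $\mu_j$ be the eigenvalues of $M_n(\phs)$. By \eqref{eq:Q} and \eqref{eq:exact},
\[
h^\top\Xi_n=\frac12\sum_j\mu_j(\xi_j^2-1).
\]
By Proposition~\ref{prop:trace}, the variance $\frac12\sum_j\mu_j^2$ tends to $h^\top\Gc h$, and $\sum_j\mu_j^4\le(\max_j\mu_j^2)\sum_j\mu_j^2\to0$. Lyapunov's theorem gives $h^\top\Xi_n\dto\mathcal N(0,h^\top\Gc h)$. As $h$ is arbitrary, the Cram\'er--Wold theorem applies.
\end{proof}

\section{Proof of the LAN expansions}\label{sec:lan}

Proposition~\ref{prop:trace} already covers the exact covariance perturbation, so only a scalar expansion remains.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lan}}]
Let $\mu_j$ now be the eigenvalues of $M_n(\phl)$, and let $\xi_j$ be the coordinates of $Z_n$ in an orthonormal eigenbasis. By \eqref{eq:exact},
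\[
\Lambda_n:=\ell_n(\vartheta+r_n^{-1}h)-\ell_n(\vartheta)
=\frac12\sum_j\Bigl(\frac{\mu_j}{1+\mu_j}\,\xi_j^2-\log(1+\mu_j)\Bigr).
\]
Proposition~\ref{prop:trace} gives $\max_j|\mu_j|\to0$ and $\sum_j\mu_j^2\to2h^\top\Gc h$. Therefore $\Lambda_n-\frac12Q_n(M_n(\phl))$ has mean
\[
\frac12\sum_j\Bigl(\frac{\mu_j}{1+\mu_j}-\log(1+\mu_j)\Bigr)
=-\frac14\sum_j\mu_j^2+O\Bigl(\sum_j|\mu_j|^3\Bigr)\longrightarrow-\frac12h^\top\Gc h
\]
and variance $\frac12\sum_j\mu_j^4/(1+\mu_j)^2\to0$. Finally, \eqref{eq:Q}, \eqref{eq:exact} and the first limit in Proposition~\ref{prop:trace} show that
\[
\E_\vartheta\Bigl(\tfrac12Q_n\bigl(M_n(\phl)\bigr)-h^\top\Xi_n\Bigr)^2
=\tfrac12\norm{M_n(\phl)-M_n(\phs)}_{\F}^2\longrightarrow0 .
\]
Hence $\Lambda_n-h^\top\Xi_n+\frac12h^\top\Gc h\to0$ in mean square.
\end{proof}

\section{The boundary score test}\label{sec:tests}

The two theorems also give the limit law of the oracle statistic that \citet{CSXZ2026} use to test against $H>3/4$.

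\begin{corollary}
In both experiments, under $P_{\vartheta+r_n^{-1}h}$,
\[
\frac8{\sqrt3\,\sigma^2}\Bigl(\frac{R_{H,n}}{\sqrt{TL^3}}-\frac\sigma2\,\frac{S_{\sigma,n}}{\sqrt{TL}}\Bigr)
\dto\mathcal N\Bigl(\frac{\sqrt3\,\sigma^2}8\,h_2,\ 1\Bigr).
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:clt} and~\ref{thm:lan} and Le Cam's third lemma \citep[Example~6.7]{vdV1998}, $\Xi_n\dto\mathcal N(\Gc h,\Gc)$ under these laws. The expression in parentheses is $q^\top\Xi_n$ with $q:=(-\sigma/2,1,0)^\top$, and $\Gc q=(0,3\sigma^4/64,0)^\top$.
\end{proof}

\section{Conclusion}

At $H=3/4$, the matrix analysis of both mixed fractional experiments reduces to the column bound \eqref{eq:column}. The Brownian component supplies the inequality $f\ge1$ on which that bound depends. Mean reversion changes only one vector of the orthonormal basis, and this vector is negligible because $n\Delta_n\to\infty$. The logarithmic rates and the $(\sigma,H)$ information then come from a single integral over the frequencies $1\le|u|\le1/\Delta_n$.

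\begin{thebibliography}{99}

\bibitem[Avram(1988)]{Avram1988}
Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. \emph{Probability Theory and Related Fields} 79, 37--45.

\bibitem[Brouste and Fukasawa(2018)]{BrousteFukasawa2018}
Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Annals of Statistics} 46, 2045--2061.

\bibitem[Cai and Shang(2026)]{CaiShang2026}
Cai, C. and Shang, Y. (2026). Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.

\bibitem[Cai et~al.(2026a)]{CSXZ2026}
Cai, C., Shang, Y., Xiao, W. and Zhang, C. (2026a). Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888.

\bibitem[Cai et~al.(2026b)]{CSZ2026}
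Cai, C., Shang, Y. and Zhang, C. (2026b). Local asymptotic normality for mixed fractional Ornstein--Uhlenbeck process under high-frequency observation. arXiv:2603.16785.

\bibitem[Cheridito(2001)]{Cheridito2001}
Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7, 913--934.

\bibitem[Cheridito et~al.(2003)]{CKM2003}
Cheridito, P., Kawaguchi, H. and Maejima, M. (2003). Fractional Ornstein--Uhlenbeck processes. \emph{Electronic Journal of Probability} 8, no.~3.

\bibitem[Chong and Mies(2025)]{ChongMies2025}
Chong, C.~H. and Mies, F. (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

\bibitem[Cohen et~al.(2013)]{Cohen2013}
Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.

\bibitem[Dahlhaus(1989)]{Dahlhaus1989}
Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Annals of Statistics} 17, 1749--1766.

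\bibitem[Davies(1973)]{Davies1973}
Davies, R.~B. (1973). Asymptotic inference in stationary Gaussian time-series. \emph{Advances in Applied Probability} 5, 469--497.

\bibitem[Grenander and Szeg\H{o}(1958)]{GrenanderSzego1958}
Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem[Prais and Winsten(1954)]{PraisWinsten1954}
Prais, S.~J. and Winsten, C.~B. (1954). Trend estimators and serial correlation. Cowles Commission Discussion Paper, Statistics No.~383.

\bibitem[Samorodnitsky and Taqqu(1994)]{ST1994}
Samorodnitsky, G. and Taqqu, M.~S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall.

\bibitem[Simon(2009)]{Simon2009}
Simon, B. (2009). Weak convergence of CD kernels and applications. \emph{Duke Mathematical Journal} 146, 305--330.

\bibitem[Subba Rao and Yang(2021)]{SubbaRaoYang2021}
Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. \emph{Annals of Statistics} 49, 2774--2802.

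\bibitem[van der Vaart(1998)]{vdV1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
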